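# Self-consistent scattering in polylogarithmically many FIND sweeps: Born and coherent potential Green's functions (with technical appendix)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FIND algorithm computes the diagonals of the retarded and less-than Green's functions for a given self-energy. With scattering, the self-energy depends on these diagonals, and the usual loop can need a number of FIND sweeps that is polynomial in the inverse broadening $1/\eta$. We prove that $\log^{O(1)}(n/\eta\varepsilon)$ sweeps suffice to compute both self-consistent Green's functions to accuracy $\varepsilon$, where $n$ is the number of unknowns. The remaining work is nearly linear in $n$. The result holds for every $\eta>0$ and for diagonal scattering self-energies in two models: the self-consistent Born approximation (elastic, or inelastic in the low-density limit) and the coherent potential approximation. It needs no weak-scattering assumption and no initial guess. The algorithm is randomized and is analyzed in exact arithmetic. It follows from a general theorem on fixed points of holomorphic maps of a product of half-planes, given products with the Jacobian and with a nonnegative majorant of it.

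## Main Notations

| Symbol | Meaning |
|---|---|
| $n$ | number of mesh nodes times number of energies |
| $\eta$, $\varepsilon$ | broadening; accuracy and failure probability |
| $\operatorname{diag}X$, $\operatorname{Diag}x$ | diagonal of a matrix; diagonal matrix built from a vector |
| $\operatorname{Re}X$, $\operatorname{Im}X$ | $(X+X^\dagger)/2$ and $(X-X^\dagger)/2i$; entrywise for vectors |
| $\le$, $\lvert X\rvert$ | entrywise order and entrywise modulus |
| $\preceq$ | semidefinite order |
| $\mathbb H$, $\mathbf 1$ | open upper half-plane; vector of ones |
| $\sigma$, $\sigma^<$ | diagonals of the scattering self-energies |
| $T$, $S$ | $T_{ij}=\lvert G_{ij}\rvert^2$ and $S_{ij}=G_{ij}G_{ji}$ |
| $C$, $c$ | positive absolute constants, which may change between lines |
| $\tilde O$ | hides a fixed power of the logarithm of $n$, $1/\varepsilon$ and the other parameters ($1/\eta$, $K$, $1/\delta$) of the statement |

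## 1 Introduction

The non-equilibrium Green's function (NEGF) formalism is used for nano-devices largely because it treats interference and scattering together [3]. Let $A_0$ be an $n\times n$ matrix with $\operatorname{Im}A_0\succeq0$. For a device, it has one diagonal block $\mathcal E-H-\Sigma^r_{\rm contact}(\mathcal E)$ for each energy $\mathcal E$. Let $\Sigma_0$ describe injection from the contacts. The equations are

$$G^r=(A_0+i\eta I-\operatorname{Diag}\sigma)^{-1},\qquad g=\operatorname{diag}G^r,\qquad \operatorname{Im}\sigma\le0,\tag{1}$$

$$G^<=G^r(\Sigma_0+\operatorname{Diag}\sigma^<)[G^r]^\dagger,\qquad \sigma^<=D^T\operatorname{diag}G^<.\tag{2}$$

They are closed by one of two models.

**Model B (self-consistent Born).** A matrix $D\ge0$ is given, and
$$\sigma=Dg.\tag{3}$$
A diagonal $D$ describes local elastic scattering. A nonsymmetric $D$ coupling different energies describes phonon emission and absorption at low density. Equation (3) is also the matrix Dyson equation of a random matrix with variance profile $D$ [6, 7].

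**Model C (coherent potential).** Node $i$ carries a real random potential $V_i$ with a given distribution on $O(1)$ values. With $c_i=1/g_i+\sigma_i$,
$$g_i=\mathbb E\frac1{c_i-V_i},\qquad D=\operatorname{Diag}\left(\frac1{|\mathbb E(c_i-V_i)^{-1}|^2}-\frac1{\mathbb E|c_i-V_i|^{-2}}\right).\tag{4}$$
This is the standard model for alloys and random dopants [4, 5].

Li and Darve [1] showed how to evaluate the diagonals in (1) and (2) when $\sigma$ and $\sigma^<$ are known. We ask how many such evaluations are needed when they are not. Let $A=A_0+\operatorname{Diag}u$ with $u\in\mathbb H^n$, and let $\Sigma$ be $\Sigma_0$ or a diagonal matrix. A **sweep** returns the diagonals of
$$A^{-1},\qquad A^{-1}\Sigma A^{-\dagger},\qquad A^{-\dagger}\Sigma A^{-1},\qquad A^{-1}\Sigma A^{-1}.$$

**Theorem 1.** *Let $0<\eta,\varepsilon\le1/2$, $\operatorname{Im}A_0\succeq0$, and $\|A_0\|_2,\|\Sigma_0\|_2\le1$. Assume $\|D\|_\infty\le1$ in Model B, or $|V_i|\le1$ in Model C. Then the equations have a unique solution. A randomized algorithm returns $\sigma$, $\sigma^<$, $\operatorname{diag}G^r$ and $\operatorname{diag}G^<$ with entrywise error at most $\varepsilon$, with probability at least $1-\varepsilon$. It uses $\tilde O(1)$ sweeps, $\tilde O(1)$ products with $D$ and $D^T$, and $\tilde O(n)$ other operations.*

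The norm bounds only fix the units. Throughout, we count exact arithmetic operations, square roots, comparisons and coin flips.

The contributions of this paper are:

- A bound of $\tilde O(1)$ evaluations for fixed points of a class of holomorphic maps in any dimension (Theorem 2).
- A reduction of both scattering models to this class. On a two-dimensional mesh, the whole self-consistent calculation then costs as much as one ballistic calculation, up to logarithmic factors (Corollary 1).
- A method for the linearized equations, which are dense, complex and non-Hermitian, that never forms their entries (Section 4).

We now relate this to other techniques. Existence and uniqueness for the retarded equations follow from known holomorphic contraction arguments; see Helton, Rashid Far and Speicher [6] and Ducastelle [8]. These arguments give iteration counts polynomial in $1/\eta$. Ajanki, Erdős and Krüger [7] studied the linearized Dyson equation. In device simulation, the cost of scattering has been attacked by low-rank approximation [9] and by Monte Carlo sampling [10]. For scalar equations of free probability, Chhaibi, Daouda and Kahn [11] chain Newton iterations starting far from the real axis, and our continuation follows the same direction. We know of no earlier polylogarithmic bound on the number of sweeps for either model with nearly linear additional work.

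For the linear step, the closest work concerns real undirected graph Laplacians accessed through products. Jambulapati et al. [12] use polylogarithmically many products and about $n^2$ additional time. Jambulapati, Li and Tian [13] use $n^{o(1)}$ products and $n^{1+o(1)}$ time. The nearly linear solvers for connection Laplacians [14], directed Laplacians [15] and M-matrices [16] read the matrix entries. Some structure is necessary, since a general linear system requires a number of products proportional to its condition number [17].

## 2 Previous work

### 2.1 Brief description of a FIND sweep

FIND [1, 2] splits the mesh by nested dissection and passes Schur complements up and down the cluster tree. On an $N_x\times N_y$ five-point mesh with $N_x\le N_y$, it computes the diagonals of $A^{-1}$ and $A^{-1}\Sigma A^{-\dagger}$ in $O(N_x^2N_y)$ operations per energy. Here $\Sigma$ has the sparsity pattern of $A$, and dense contact blocks are allowed at the two short ends.

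The other two parts of a sweep have the same cost. The diagonal of $A^{-\dagger}\Sigma A^{-1}$ comes from running FIND on $A^\dagger$. The diagonal of $A^{-1}\Sigma A^{-1}$ is the derivative of $\operatorname{diag}(A-t\Sigma)^{-1}$ at $t=0$, and is obtained by running FIND modulo $t^2$. No pivot vanishes, because every principal submatrix of $A$ has positive definite imaginary part.

With $G=A^{-1}$ and $\Sigma=\operatorname{Diag}v$, a sweep therefore returns $Tv$, $T^Tv$ and $Sv$. These three dense matrices are related by the Ward identity.

**Property 1.** *Let $w=\operatorname{Im}u>0$, $\rho=-\operatorname{Im}\operatorname{diag}G$ and $T_s=(T+T^T)/2$. Then*
$$Tw\le\rho,\qquad T^Tw\le\rho,\qquad |S|\le T_s,\qquad \|G\|_2\le1/\min_iw_i.$$

*Proof.* We have $\operatorname{Im}A\succeq\operatorname{Diag}w$, which gives the norm bound. The first two inequalities are the diagonals of
$$-\operatorname{Im}G=G(\operatorname{Im}A)G^\dagger=G^\dagger(\operatorname{Im}A)G.$$
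The third is the arithmetic–geometric mean inequality. ∎

### 2.2 Cost of the usual loop

The usual loop substitutes the current self-energies in (1) and (2), and may mix previous iterates linearly. No such scheme has a polylogarithmic bound, even when $G^r$ is known.

To see this, take Model B with $A_0=0$, $\Sigma_0=e_1e_1^T$ and $D$ a cyclic shift. Then $g=-i\alpha\mathbf 1$, where $\alpha>0$ and $\alpha^2=1-\eta\alpha\ge1-\eta$. The vector $x=\operatorname{diag}G^<$ solves $x=\alpha^2(e_1+D^Tx)$, so its $k$th entry along the cycle is at least $(1-\eta)^k$. After $k$ substitutions starting from zero, every linear combination of the iterates is supported on the first $k$ nodes. An error below $1/2$ thus requires $\min(n,\lfloor1/(2\eta)\rfloor)$ substitutions.

Assembling the Jacobian is also too expensive. For each energy, $S$ has $N_x^2N_y^2$ entries, which exceeds the cost of a sweep by a factor of order $N_y$.

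## 3 Extension of FIND to self-consistent scattering

### 3.1 A fixed point theorem

Let $F:\mathbb H^n\to\mathbb C^n$ be holomorphic with $\operatorname{Im}F\ge0$. A **majorant** of $F$ is a family of matrices $M(u)$ such that
$$|F'(u)|\le M(u),\qquad M(u)\operatorname{Im}u\le\operatorname{Im}F(u).\tag{5}$$
By the Schwarz–Pick lemma, $|F'(u)|$ itself is a majorant. What we need is one by which we can multiply. A **query** at $u$ returns $F(u)$, or the product of a vector with $F'(u)$, $M(u)$ or the adjoint of either.

**Theorem 2.** *Let $0<\eta,\varepsilon\le1/2$ and $K\ge1$. Suppose that $F$ is as above, with a majorant $M$, and that $\|F(u)\|_\infty\le K$ whenever $\operatorname{Im}u\ge(\eta/4)\mathbf 1$. Then*
$$u=i\eta\mathbf 1+F(u)$$
*has a unique solution in $\mathbb H^n$. With probability at least $1-\varepsilon$, it can be computed to entrywise error $\varepsilon$ using $\tilde O(1)$ queries and $\tilde O(n)$ other operations.*

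The proof uses the following linear statement, which is proved in Section 4.

**Theorem 3.** *Let $0<\delta,\varepsilon\le1/2$ and $|P|\le M$. Suppose a vector $w$ is given with $\delta\mathbf 1\le w\le\mathbf 1$ and $Mw\le(1-\delta)w$. With probability at least $1-\varepsilon$, one can construct a linear operator $X$ with*
$$\|X-(I-P)^{-1}\|_\infty\le\varepsilon.$$
*The construction, and each application of $X$ or $X^\dagger$, takes $\tilde O(1)$ products with $P,P^\dagger,M,M^T$ and $\tilde O(n)$ other operations.*

#### 3.1.1 The algorithm and pseudo-code

We follow the solution $u(\zeta)$ of
$$u=\zeta\mathbf 1+F(u)\tag{6}$$
from $\zeta=3iK$ down to $\zeta=i\eta$. A Newton-type iteration is only guaranteed to converge in a polynomially small neighborhood, so stepping from one such neighborhood to the next would take polynomially many steps. However, $u(\zeta)$ is holomorphic in a much larger disc. Very accurate values on a tiny circle therefore allow a step proportional to $\operatorname{Im}\zeta$.

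Put $\kappa=100K/\eta$ and $r=\kappa^{-6}$. Let $p$ be the least power of two with $2^p\ge\kappa^9$.

> **Procedure** `continueSolution`
>
> 1. Set $s=3K$. Iterate (6) at $\zeta=is$ to find $\tilde u$ with $\|\tilde u-u(is)\|_\infty\le\kappa^{-7}$.
> 2. By Theorem 3, construct $X$ within $\kappa^{-2}$ of $(I-F'(\tilde u))^{-1}$. Define $\Phi_\zeta(u)=u-X(u-\zeta\mathbf 1-F(u))$.
> 3. If $s=\eta$, iterate $\Phi_{i\eta}$ from $\tilde u$ to accuracy $\varepsilon$ and return the result.
> 4. For $0\le j<p$, let $\zeta_j=is+re^{2\pi ij/p}$. Iterate $\Phi_{\zeta_j}$ from $\tilde u$ to find $u(\zeta_j)$ within $\kappa^{-7p-8}/p$.
> 5. Set $s'=\max(\eta,7s/8)$. Interpolate these values by a polynomial of degree less than $p$, and replace $\tilde u$ by its value at $is'$. Set $s=s'$ and go to step 2.

*Proof of Theorem 2.* All norms in this proof are maximum norms.

*Existence.* The Earle–Hamilton theorem [21] states that a holomorphic self-map of a bounded domain has a unique fixed point if its image stays a positive distance from the complement. For $\operatorname{Im}\zeta>\eta/4$, apply it to the right side of (6) on
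$$\{u:\ \operatorname{Im}u_i>\eta/4,\ |u_i-\zeta|<K+1\text{ for all }i\}.$$
Every solution in $\mathbb H^n$ lies in this domain, so $u(\zeta)$ exists and is unique. At the solution, (5) gives $Mw\le w-(\operatorname{Im}\zeta)\mathbf 1$ for $w=\operatorname{Im}u$. Hence $I-F'$ is invertible, and $u(\zeta)$ is holomorphic by the implicit function theorem.

*Derivative bounds.* Cauchy's estimate gives three bounds:

- $\|F'\|\le1/2$ where $\operatorname{Im}u\ge3K\mathbf 1$;
- $\|F'\|\le4K/\eta$ where $\operatorname{Im}u\ge(\eta/2)\mathbf 1$;
- $F'$ has Lipschitz constant at most $16K/\eta^2\le\kappa^2$ where $\operatorname{Im}u\ge(3\eta/4)\mathbf 1$.

By the first, step 1 takes $O(\log\kappa)$ queries. We show that the bound $\|\tilde u-u(is)\|\le\kappa^{-7}$ is then preserved.

*Local convergence.* The residual $\tilde u-is\mathbf 1-F(\tilde u)$ has norm at most $\kappa^{-6}$. Thus $w=\operatorname{Im}\tilde u$ satisfies
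$$\tfrac\eta2\mathbf 1\le w\le5K\mathbf 1,\qquad M(\tilde u)w\le w-\tfrac\eta2\mathbf 1.$$
Theorem 3 applies with the vector $w/(5K)$ and $\delta=10/\kappa$. The Neumann series also shows that $J=I-F'(\tilde u)$ has $\|J^{-1}\|\le\kappa/10$. Consequently $\|X\|\le\kappa$ and $\|I-XJ\|\le1/\kappa$, and $X$ is invertible.

On the ball of radius $\kappa^{-4}$ about $\tilde u$,
$$\|\Phi_\zeta'\|\le\kappa^{-1}+\kappa\cdot\kappa^2\cdot\kappa^{-4}\le1/2.$$
If $|\zeta-is|\le r$, then $\Phi_\zeta$ moves the center by at most $2\kappa^{-5}$. It therefore maps the ball into itself, and its iterates converge to $u(\zeta)$ with ratio $1/2$. This justifies steps 3 and 4.

*Extrapolation.* On $|\zeta-is|\le s/2$, write
$$u(\zeta)-\zeta\mathbf 1=\sum_{k\ge0}a_k(\zeta-is)^k.$$
The left side is bounded by $K$, so $\|a_k\|\le K(2/s)^k$. Its interpolant at the points $\zeta_j$ has coefficients $\sum_{l\ge0}a_{k+lp}r^{lp}$ for $k<p$. Since $2r/s\le1/2$, these differ from $a_k$ by at most $2K(2/s)^k2^{-p}$.

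At distance at most $s/8$ from $is$, the interpolation error is therefore at most
$$2K2^{-p}\sum_{k\ge0}4^{-k}+K\sum_{k\ge p}4^{-k}\le4K2^{-p}\le\kappa^{-8}.$$
By the discrete Fourier formula for the coefficients, errors in the data are amplified by at most $p(s/r)^p\le p\kappa^{7p}$. They add at most $\kappa^{-8}$. The new $\tilde u$ is thus within $\kappa^{-7}$ of $u(is')$.

*Cost.* There are $O(\log\kappa)$ stages, each with one construction of $X$. The total number of iterations is $O(\log^4\kappa+\log(1/\varepsilon))$. We divide the allowed failure probability among the stages. ∎

### 3.2 Computing $G^r$

Set $u=i\eta\mathbf 1-\sigma$, and let $G(u)=(A_0+\operatorname{Diag}u)^{-1}$ and $g(u)=\operatorname{diag}G(u)$. We check that both models satisfy Theorem 2 with $K=4/\eta$.

**Model B.** Equation (3) is $u=i\eta\mathbf 1+F(u)$ with $F(u)=-Dg(u)$. Here $\operatorname{Im}F=D\rho$ and $F'=DS$. By Property 1, $M=DT_s$ is a majorant, and $\|F\|_\infty\le4/\eta$ on the required region.

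**Model C.** For $z\in\mathbb H$, define
$$a_i(z)=\mathbb E(z-V_i)^{-1},\qquad h_i(z)=\frac1{a_i(z)}-z,\qquad \beta_i(z)=\frac{\mathbb E|(z-V_i)^{-1}-a_i(z)|^2}{|a_i(z)|^2}.$$
Direct calculation gives
$$\operatorname{Im}h_i=\beta_i\operatorname{Im}z,\qquad h_i'=a_i^{-2}\,\mathbb E\big[((z-V_i)^{-1}-a_i)^2\big],\qquad |h_i'|\le\beta_i.$$
To bound $h_i$, view $V_i$ as a multiplication operator on the $L^2$ space of its distribution. Let $V_i^\perp$ be its compression to the functions of mean zero, and let $v=V_i-\mathbb EV_i$. The Schur complement formula gives
$$h_i(z)=-\mathbb EV_i-\langle v,(z-V_i^\perp)^{-1}v\rangle.$$
Hence $|h_i(z)|\le1+1/\operatorname{Im}z$.

The first equation of (4) is $u=i\eta\mathbf 1+F(u)$, where
$$F_i(u)=h_i(c_i(u)),\qquad c_i(u)=1/g_i(u)-u_i+i\eta.$$
Let a superscript $\circ$ denote removal of the diagonal. Since $\operatorname{Im}(1/g_i)=\rho_i/|g_i|^2$, Property 1 gives
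$$\operatorname{Im}c_i\ge\eta+|g_i|^{-2}(T_s^\circ w)_i.$$
So $F$ is holomorphic, $\operatorname{Im}F\ge0$ and $\|F\|_\infty\le2/\eta$. Moreover $\partial c_i/\partial u_j=g_i^{-2}S^\circ_{ij}$. It follows that
$$F'=\operatorname{Diag}(h_i'/g_i^2)\,S^\circ\qquad\text{and}\qquad M=\operatorname{Diag}(\beta_i/|g_i|^2)\,T_s^\circ$$
satisfy (5).

In both models, a query takes $O(1)$ sweeps and products with $D$ or $D^T$, and $O(n)$ other operations. For adjoints we use $S^T=S$. Theorem 2 now gives the retarded part of Theorem 1.

### 3.3 Computing $G^<$

For $x=\operatorname{diag}G^<$, equation (2) reads
$$(I-TD^T)x=b,\qquad b=\operatorname{diag}(G\Sigma_0G^\dagger).\tag{7}$$
At the retarded solution, both models satisfy
$$D\rho=-\operatorname{Im}\sigma=w-\eta\mathbf 1.$$
In Model B this is the imaginary part of (3). In Model C we have $\rho_i=(\operatorname{Im}c_i)\,\mathbb E|c_i-V_i|^{-2}$, and so $D_{ii}\rho_i=\operatorname{Im}(1/g_i)-\operatorname{Im}c_i$. The formula for $D$ in (4) is nonnegative by the Cauchy–Schwarz inequality.

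By Property 1,
$$DT^Tw\le w-\eta\mathbf 1,\qquad \eta\mathbf 1\le w\le(5/\eta)\mathbf 1.\tag{8}$$
Hence $\|(I-DT^T)^{-1}\|_\infty\le5/\eta^2$, and (7) has a unique solution. We compute it as $X^\dagger b$, using Theorem 3 with $P=M=DT^T$.

It remains to account for the error in $u$. Within distance $\eta/2$ of the solution,
$$\|G\|_2\le2/\eta,\qquad \|A\|_2=O(1/\eta),\qquad |g_i|\ge\rho_i\ge\tfrac\eta2\|A\|_2^{-2}.$$
In Model C we also have $\operatorname{Im}c_i\ge\eta$, $|c_i|\le\eta^{-C}$ and $|a_i(c_i)|\ge\eta/(|c_i|+1)^2$. All denominators are thus at least $\eta^C$. The quantities $g,T,D,b$ are Lipschitz in $u$ with constant $(n/\eta)^C$.

If $u$ is computed within $\varepsilon(\eta/n)^C$, then (8) holds for the computed data with $\eta/2$ in place of $\eta$. The solution of (7) and $\sigma^<=D^Tx$ change by at most $\varepsilon/2$. This proves Theorem 1, given Theorem 3. ∎

### 3.4 Computation and storage cost

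**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that $A_0$ and $\Sigma_0$ consist of $N_E$ blocks with the mesh pattern of Section 2.1, and that $D$ has $O(n)$ nonzero entries. Then the self-consistent solution takes $\tilde O(N_EN_x^2N_y)$ operations and $\tilde O(N_EN_xN_y)$ storage.*

This follows from Theorem 1 and the operation and storage bounds for FIND. The nearest-neighbor entries needed for the current density require one more run of FIND [1, Section 3.2].

## 4 Solving the linearized equations without their entries

Call a matrix $Q$ **$\delta$-dominant** if, for every $i$,
$$\operatorname{Re}Q_{ii}\ge\delta+\max\Big(\sum_{j\ne i}|Q_{ij}|,\ \sum_{j\ne i}|Q_{ji}|\Big).$$
Such a matrix satisfies $\operatorname{Re}Q\succeq\delta I$ and
$$\|(Q+tI)^{-1}\|_q\le1/(t+\delta)\qquad(t\ge0,\ q=1,2,\infty).\tag{9}$$
For $q=\infty$, look at a largest coordinate. The case $q=1$ is its transpose, and $q=2$ follows from these two.

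Let $\mathcal T=\{\delta,2\delta,4\delta,\dots\}\cap(0,8)$. To *apply an inverse* will mean to apply a fixed linear operator, or its adjoint, that is within a prescribed tolerance of that inverse. These operators are truncated geometric series. All tolerances are fixed powers of $\delta\varepsilon/n$, so they affect only logarithmic factors.

### 4.1 Hermitian matrices

We build an additive multilevel preconditioner in the sense of [18]. As in bootstrap multigrid [19], its basis functions come from smoothed random vectors. Each one approximates a thresholded column of a resolvent. Random binary labels, as in group testing [23], let us extract many columns from a few products.

Let $\ell$ be the larger of $\lceil\log_2(n/\delta\varepsilon)\rceil$ and a sufficiently large constant. Put
$$\Lambda=\ell^5,\qquad m=3\ell,\qquad \Theta=\{1,2^{-1},\dots,2^{-3\ell}\}.$$
Fix a nondecreasing, piecewise polynomial $C^2$ function $\chi$ that is $0$ on $[0,1]$ and $1$ on $[3/2,\infty)$. Define
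$$f(z)=z\,[\chi(|z|)-\chi(|z|/2)].$$
This function vanishes unless $1<|z|<3$, and $f(\omega z)=\omega f(z)$ when $|\omega|=1$.

> **Procedure** `sampleFunctions`$(R,\theta)$
>
> 1. Independently for each node $l$, set $\xi_l=1/\theta$ with probability $\theta/\Lambda$, and $\xi_l=0$ otherwise. Draw an independent uniform label $\gamma_l\in\{0,1\}^m$.
> 2. Compute $y=R\xi$. For $1\le a\le m$ and $b\in\{0,1\}$, compute $y^{a,b}=R\xi^{a,b}$, where $\xi^{a,b}$ keeps only the entries $\xi_l$ with $\gamma_l(a)\ne b$.
> 3. Return the nonzero vectors among
> $$\varphi_\gamma(i)=f(y_i)\,\min_a\big(1-4|y_i^{a,\gamma(a)}|\big)_+,\qquad\gamma\in\{0,1\}^m.$$

Since $y^{a,0}+y^{a,1}=y$, at most one label $\gamma$ has $\varphi_\gamma(i)\ne0$, and it can be read off bit by bit. The returned vectors thus have disjoint supports. The cost is $2m+1$ products with $R$ and $\tilde O(n)$ other operations.

**Property 2.** *Let $B$ be Hermitian, positive definite and $0$-dominant, with $\|B\|_2\le4$. Let $t\ge2^{-\ell}$ and $R=t(B+tI)^{-1}$. From the output of* `sampleFunctions`$(R,\theta)$, *form*
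$$Z_{t,\theta}=\sum_\gamma\frac{\varphi_\gamma\varphi_\gamma^\dagger}{\varphi_\gamma^\dagger B\varphi_\gamma}.$$
*Then $Z_{t,\theta}\preceq2B^{-1}$ always, and*
$$t^{-1}R^2\preceq C\ell^6\sum_{\theta\in\Theta}\mathbb EZ_{t,\theta}+C\ell^{-2}B^{-1}.\tag{10}$$

The proof is in Appendices A and B.

**Property 3.** *Let $B$ be Hermitian and $\delta$-dominant, with $\|B\|_2\le1$. Using $\tilde O(1)$ products with $B$ and $\tilde O(n)$ other operations, one can construct an operator $Z$ such that, with probability at least $1-\varepsilon$,*
$$B^{-1}\preceq Z\preceq C\ell^8B^{-1}.$$
*Applying $Z$ takes $\tilde O(n)$ operations and no products with $B$.*

*Proof.* First suppose that we can apply Hermitian approximations $\tilde R_t$ of $R_t=t(B+tI)^{-1}$ for $t\in\mathcal T$. In this part we allow $\|B\|_2\le2$.

For a small enough tolerance, $\tilde R_t$ is exactly $t(B_t+tI)^{-1}$ for a Hermitian $B_t$ with $\|B_t-B\|_\infty\le\delta/2$. This $B_t$ is dominant and lies between $B/2$ and $3B/2$. Also $R_t^2\preceq2\tilde R_t^2+2\|R_t-\tilde R_t\|_2^2I$. Applying Property 2 to $B_t$ shows that its conclusions hold for $B$, with different constants, when the procedure is run with $\tilde R_t$.

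For $\delta\le\lambda\le4$,
$$\frac2{9\lambda}\le\sum_{t\in\mathcal T}\frac t{(\lambda+t)^2}\le\frac4\lambda.\tag{11}$$
The lower bound uses one term with $t\in[\lambda,2\lambda]$. The upper bound sums two geometric series.

Now sum (10) over the $O(\ell)$ values of $t$. The resulting error $C\ell^{-1}B^{-1}$ is absorbed by the lower bound in (11). Hence $Z_*=\sum_{t,\theta}Z_{t,\theta}$ satisfies
$$0\preceq Z_*\preceq C\ell^2B^{-1},\qquad \mathbb EZ_*\succeq c\ell^{-6}B^{-1}.$$

The matrix Chernoff bound [22] states that if $0\preceq X_k\preceq I$ are independent and $\sum\mathbb EX_k\succeq\mu I$, then $\sum X_k\succeq\mu I/2$ except with probability $ne^{-\mu/8}$. Apply it to $\ell^{10}$ independent copies of $B^{1/2}Z_*B^{1/2}/(C\ell^2)$. The average of the copies of $Z_*$ lies between $c\ell^{-6}B^{-1}$ and $C\ell^2B^{-1}$, except with probability $ne^{-c\ell^2}$.

The denominators $\varphi^\dagger B\varphi$ are only needed up to a constant factor. Let
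$$h=\sum_t\sqrt t\,(I-\tilde R_t)s_t,$$
where the $s_t$ are independent vectors of random signs. By (11), the mean of $|\varphi^\dagger h|^2$ is within a constant factor of $\varphi^\dagger B\varphi$. Its second moment is at most three times its squared mean. A median of means over $O(\ell^2)$ such vectors $h$ therefore estimates all the denominators at once, except with probability $e^{-c\ell^2}$. After rescaling we obtain $Z$, stored as a list of vectors with $\tilde O(n)$ nonzero entries in total.

It remains to supply the resolvents. We construct $Z_\mu$ for $B+\mu I$, successively for $\mu=1,1/2,1/4,\dots$, stopping when $\mu\le\delta$. Stage $\mu$ needs inverses of $B+sI$ with $s\ge\mu$. Each such matrix is within a factor $2$ of a matrix treated earlier, or of $sI$ when $s\ge1$. We thus have an operator $Z'$ with
$$c\ell^{-8}(B+sI)^{-1}\preceq Z'\preceq(B+sI)^{-1}.$$
Truncating $\sum_j(I-Z'(B+sI))^jZ'$ after $\tilde O(1)$ terms gives the required Hermitian approximation.

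The stored operators make no recursive calls, and the quality of each is independent of the earlier ones. The costs of the $O(\ell)$ stages therefore add. At the last stage, $B\preceq B+\mu I\preceq2B$. ∎

### 4.2 Non-Hermitian matrices

The Hermitian part of $Q$ can be a poor preconditioner for $Q$. We use the Hermitian parts of its resolvents instead. The next statement is a finite-dimensional relative of Kato's comparison of the fractional powers of an accretive operator and its adjoint [20].

**Property 4.** *Let $Q$ be $\delta$-dominant with $\|Q\|_2\le4$. Put $R_t=t(Q+tI)^{-1}$, $k=|\mathcal T|$ and*
$$B=\sum_{t\in\mathcal T}t\,(I-\operatorname{Re}R_t).$$
*Then $B$ is Hermitian and $(\delta/2)$-dominant, with $\|B\|_2\le32$. The singular values of $B^{-1/2}QB^{-1/2}$ lie in $[1/(5k^2),5]$.*

The proof is in Appendix C.

**Property 5.** *Let $Q$ be $\delta$-dominant with $\|Q\|_2\le1$. With probability at least $1-\varepsilon$, one can construct a linear operator within $\varepsilon$ of $Q^{-1}$. The construction, and each application of the operator or its adjoint, takes $\tilde O(1)$ products with $Q,Q^\dagger$ and $\tilde O(n)$ other operations.*

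*Proof.* Suppose first that we can apply the resolvents of $Q$, allowing $\|Q\|_2\le4$. We can then multiply by a fixed Hermitian matrix within $\delta/4$ of $B$ in the maximum norm. It is still dominant. Property 3, after rescaling, gives $Z$ with $B^{-1}\preceq Z\preceq\nu B^{-1}$ for a known $\nu=\tilde O(1)$.

The singular values of $Z^{1/2}QZ^{1/2}$ lie in $[1/(5k^2),5\nu]$. With $\alpha=(5\nu)^{-2}$, the normal equations give
$$Q^{-1}=\sum_{j\ge0}(I-\alpha ZQ^\dagger ZQ)^j\,\alpha ZQ^\dagger Z,\tag{12}$$
and $\tilde O(1)$ terms suffice. Once $Z$ is stored, (12) uses no resolvents.

We carry this out for $Q+\mu I$ with $\mu=2,1,1/2,\dots$, stopping when $\mu\le\delta$. Stage $\mu$ needs inverses of $Q+sI$ with $s\ge\mu$. For $s\ge2$, use the Neumann series in $Q/s$. Otherwise there is an earlier stage $\mu'$ with $\mu'/2\le s\le\mu'$, and
$$(Q+sI)^{-1}=\sum_{j\ge0}(\mu'-s)^j(Q+\mu'I)^{-j-1}.\tag{13}$$
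By (9), this series has ratio at most $1/2$. The same holds for $s=0$ when $\mu'\le\delta$, which gives $Q^{-1}$. ∎

### 4.3 Scaling

The majorant is needed only in this step, which follows the scaling scheme of Ahmadinejad et al. [16].

*Proof of Theorem 3.* Conjugating by $\operatorname{Diag}w$, we may assume $M\mathbf 1\le(1-\delta)\mathbf 1$. For $0\le\mu\le1$, put $L_\mu=(1+\mu)I-M$. Its inverse is nonnegative, with maximum norm at most $1/(\mu+\delta)$.

Suppose that a real vector $y$ satisfies
$$\|L_\mu^Ty-\mathbf 1\|_\infty\le1/2.\tag{14}$$
Then $1/4\le y_i\le3n/(2\delta)$. The matrix $\operatorname{Diag}(y)L_\mu$ has nonpositive off-diagonal entries, row sums at least $\delta/4$, and column sums at least $1/2$. It is therefore $(\delta/4)$-dominant. After division by a polynomial bound on its norm, Property 5 lets us apply $L_\mu^{-1}$ and its transpose.

The series (13), with $Q=I-M$, converges with ratio $1/2$ in the maximum norm. It lets us apply $L_{\mu/2}^{-T}$, or $L_0^{-T}$ once $\mu\le\delta$. Applying this to $\mathbf 1$ and taking real parts gives (14) for the next shift. At $\mu=1$, the Neumann series in $M^T/2$ gives (14) directly. After $O(\log(1/\delta))$ stages we have (14) for $\mu=0$.

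Since $|P|\le M$, the matrix $\operatorname{Diag}(y)(I-P)$ is then also $(\delta/4)$-dominant. One more use of Property 5 gives $X$. ∎

## 5 Conclusion and discussion

For the Born and coherent potential models, self-consistency raises the worst-case cost of an NEGF calculation by only a polylogarithmic factor. The less-than sweep of [1] is used even for the retarded equation, because it multiplies by the matrix $T$ that dominates the Jacobian. Theorem 1 uses no other feature of FIND. It applies to three-dimensional meshes, to complex hopping terms, and to any faster exact way of performing a sweep.

The result has limits. It requires $\eta>0$ and diagonal scattering self-energies. It does not cover inelastic scattering with Pauli blocking, or the coupling to the Poisson equation. We have not analyzed rounding errors, and the extrapolation step works to $O(\log^2\kappa)$ digits. The powers of the logarithm are large, and we make no claim about running times on meshes of practical size.

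## Appendix A. A local energy bound

In Appendices A and B, the matrices $B$ and $R$ are those of Property 2. For $i\ne k$, write $B_{ik}=-b_{ik}\omega_{ik}$ with $b_{ik}\ge0$, $|\omega_{ik}|=1$ and $\omega_{ki}=\bar\omega_{ik}$. Add a node $0$ at which all vectors vanish, and put
$$b_{i0}=B_{ii}-\sum_{k\ne0,i}b_{ik}\ge0,\qquad \omega_{i0}=1.$$
With $\nabla_{ik}x=x_i-\omega_{ik}x_k$, we have
$$(Bx)_i=\sum_kb_{ik}\nabla_{ik}x,\qquad \|x\|_B^2:=x^\dagger Bx=\sum_{\{i,k\}}b_{ik}|\nabla_{ik}x|^2.$$

Let $L$ be the matrix obtained from $B$ by replacing every $\omega_{ik}$ by $1$, and let $R_0=t(L+tI)^{-1}$. Expanding both inverses about their common diagonal gives $|R|\le R_0$. The matrix $R_0$ is symmetric, with row sums at most $1$.

Define
$$\Gamma_x(i)=\mathbf 1_{\{|x_i|\le4\}}\sum_kb_{ik}\min(1,|\nabla_{ik}x|^2).$$

**Property 6.** *If $x=R\xi$, then $R_0\Gamma_x\le Ct\,R_0|\xi|$ and $\sum_i\Gamma_x(i)\le Ct\|\xi\|_1$.*

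*Proof.* Identify $\mathbb C$ with $\mathbb R^2$, and let $\Psi(z)=\sqrt{1+|z|^2}-1$. This function is radial, convex and $1$-Lipschitz. Its Hessian is bounded below by a positive constant on $|z|\le5$. Therefore
$$\Psi(z')-\Psi(z)-\nabla\Psi(z)\cdot(z'-z)\ge c\,\mathbf 1_{\{|z|\le4\}}\min(1,|z'-z|^2).$$
Take $z=x_i$ and $z'=\omega_{ik}x_k$, multiply by $b_{ik}$, and sum over $k$. This gives
$$(L\Psi(x))_i+c\,\Gamma_x(i)\le\nabla\Psi(x_i)\cdot(Bx)_i.$$
Now $Bx=t(\xi-x)$, and $\nabla\Psi(z)\cdot z\ge\Psi(z)$ by convexity. Hence
$$(L+tI)\Psi(x)+c\,\Gamma_x\le t|\xi|.$$
Multiply on the left by $R_0$ or by $\mathbf 1^T$. In both cases the first term becomes nonnegative. ∎

## Appendix B. Proof of Property 2

The vectors $\varphi_\gamma$ have disjoint supports, so an edge meets at most two of them. Thus
$$\Big\|\sum_\gamma x_\gamma\varphi_\gamma\Big\|_B^2\le2\sum_\gamma|x_\gamma|^2\|\varphi_\gamma\|_B^2,$$
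which is equivalent to $Z_{t,\theta}\preceq2B^{-1}$. We prove (10) in four steps.

**Step 1: thresholded columns.** Fix $\theta\in\Theta$. For a node $j$, let
$$z=Re_j/\theta,\qquad U_j=\{i:1/4<|z_i|<4\}.$$
The rows of $|R|$ sum to at most $1$, so each node lies in at most $4/\theta$ of the sets $U_j$. For any vectors $\psi_j$ supported in $U_j$, the Cauchy–Schwarz inequality on each edge gives
$$\Big\|\sum_jx_j\psi_j\Big\|_B^2\le\frac8\theta\sum_j|x_j|^2\|\psi_j\|_B^2.\tag{15}$$

The vector $f(z)$, defined entrywise, is supported in $U_j$. The function $f$ is bounded and Lipschitz, and commutes with phases. By Property 6,
$$\|f(z)\|_B^2\le C\sum_i\Gamma_z(i)\le Ct/\theta.\tag{16}$$

**Step 2: the vector recovered for $j$.** Let $\mathbb E_j$ denote expectation conditional on $\xi_j\ne0$. Let $\xi'$ be $\xi$ with its $j$th entry set to zero. Define
$$Y^0=R\xi',\qquad Y^a=y^{a,\gamma_j(a)}\quad(1\le a\le m),$$
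so that $y=z+Y^0$. Each $Y^a$ equals $R\xi''$ for some $0\le\xi''\le\xi'$, and $\mathbb E_j\xi'\le\mathbf 1/\Lambda$.

Write $Y_i=(Y_i^0,\dots,Y_i^m)$, with the maximum norm. The row sums of $|R|$ and Property 6 give
$$\mathbb E_j\|Y_i\|\le1/\Lambda,\qquad \mathbb E_j(R_0\Gamma_{Y^a})_j\le Ct/\Lambda.\tag{17}$$

Call $\gamma_j$ *bad* in either of two cases:

- another node has the same label;
- some node $i$ has $|Y_i^0|\ge1/2$ and $|Y_i^a|<1/4$ for all $a\ge1$.

Fix all random choices other than $\gamma_j$. The two possible values of $Y_i^a$, one for each value of $\gamma_j(a)$, sum to $Y_i^0$. Hence each node $i$ makes at most one label bad in the second way. The probability of a bad label is at most $2n2^{-m}\le1/\Lambda$.

Put $\hat\varphi_j=\varphi_{\gamma_j}$ if the label is not bad, and $\hat\varphi_j=0$ otherwise. For $s\in\mathbb C$ and $W\in\mathbb C^{m+1}$, define
$$q(W)=\min\Big\{(3-4|W^0|)_+,\ \min_{a\ge1}(1-4|W^a|)_+\Big\},$$
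$$\Delta(s,W)=f(s+W^0)\,q(W)-f(s).$$
If the label is not bad, the first term in the minimum has no effect, and
$$\hat\varphi_j(i)-f(z_i)=\Delta(z_i,Y_i)\qquad\text{for all }i.$$

**Step 3: the energy of the error.** The function $\Delta$ has four properties.

1. $\Delta(\omega s,\omega W)=\omega\Delta(s,W)$ when $|\omega|=1$.
2. $\Delta(s,W)=0$ unless $1/4<|s|<4$.
3. $|\Delta(s,W)-\Delta(s,W')|\le C\min(1,\|W-W'\|)$. The difference is zero if both $\|W\|\ge1$ and $\|W'\|\ge1$.
4. $|\Delta(s,W)-\Delta(s',W)|\le C\min(1,|s-s'|)\min(1,\|W\|)$.

The first three follow from the supports and Lipschitz bounds of $f$ and $q$. For the fourth, use $|1-q(W)|\le4\|W\|$ and the bounded second derivatives of $f$. They bound both $\Delta$ and its derivative in $s$ by $C\min(1,\|W\|)$.

Consider an edge $\{i,k\}$, with its ends named so that $\|Y_i\|\le\|Y_k\|$. By property 1, the difference of $\Delta(z,Y)$ across this edge is
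$$\big[\Delta(z_i,Y_i)-\Delta(z_i,\omega_{ik}Y_k)\big]+\big[\Delta(z_i,\omega_{ik}Y_k)-\Delta(\omega_{ik}z_k,\omega_{ik}Y_k)\big].$$

The first bracket vanishes unless $i\in U_j$ and $\|Y_i\|<1$. Its squared modulus is at most $C\sum_{a=0}^m\min(1,|\nabla_{ik}Y^a|^2)$. For $i\in U_j$ we have $1\le4(R_0)_{ji}/\theta$. By (17), the first brackets contribute an expected energy of at most
$$C\sum_{a=0}^m\mathbb E_j\sum_{i\in U_j}\Gamma_{Y^a}(i)\le\frac{Cmt}{\theta\Lambda}.$$

The second bracket vanishes unless the edge meets $U_j$. Its squared modulus is at most
$$C\min(1,|\nabla_{ik}z|^2)\,(\|Y_i\|+\|Y_k\|).$$
The vector $z$ is deterministic. By (16) and (17), these brackets contribute at most $Ct/(\theta\Lambda)$ in expectation.

When the label is bad, the error is $-f(z)$. By (16), this event also contributes at most $Ct/(\theta\Lambda)$. Altogether,
$$\mathbb E_j\|\hat\varphi_j-f(z)\|_B^2\le\frac{Ct}{\theta\ell^4},\qquad \mathbb E_j\|\hat\varphi_j\|_B^2\le\frac{Ct}\theta.\tag{18}$$

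**Step 4: summation.** Let $\hat R_\theta$ be the matrix whose $j$th column is $\theta\,\mathbb E_j\hat\varphi_j$. This column is supported in $U_j$. By (15), (18) and Jensen's inequality,
$$\|(\hat R_\theta-\theta f(R/\theta))x\|_B^2\le Ct\ell^{-4}\|x\|_2^2,$$
where $f$ acts entrywise.

Since $|R_{ij}|\le1$, the sum over $\theta$ telescopes:
$$\sum_{\theta\in\Theta}\theta f(R_{ij}/\theta)=R_{ij}\,\chi(2^{3\ell}|R_{ij}|).$$
This is within $2^{1-3\ell}$ of $R_{ij}$. For $\hat R=\sum_\theta\hat R_\theta$, we obtain
$$\|(\hat R-R)x\|_B\le\big(C\ell^{-1}\sqrt t+4n2^{-3\ell}\big)\|x\|_2\le C\ell^{-1}\sqrt t\,\|x\|_2.$$
By duality, every vector $v$ satisfies
$$\|(\hat R-R)^\dagger v\|_2^2\le Ct\ell^{-2}\,v^\dagger B^{-1}v.\tag{19}$$

Next, use the Cauchy–Schwarz inequality and (18), with the convention $0/0=0$:
$$\|\hat R_\theta^\dagger v\|_2^2\le Ct\theta\sum_j\mathbb E_j\frac{|\hat\varphi_j^\dagger v|^2}{\|\hat\varphi_j\|_B^2}\le Ct\Lambda\,v^\dagger(\mathbb EZ_{t,\theta})v.$$
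The last inequality holds because $j$ is sampled with probability $\theta/\Lambda$, and labels that are not bad give distinct terms of $Z_{t,\theta}$. Summing over the $O(\ell)$ values of $\theta$ gives
$$\|\hat R^\dagger v\|_2^2\le Ct\ell^6\sum_\theta v^\dagger(\mathbb EZ_{t,\theta})v.$$
Together with (19) and $R=R^\dagger$, this proves (10). ∎

## Appendix C. Proof of Property 4

By (9), $\|\operatorname{Re}R_t\|_\infty\le t/(t+\delta)$. The term of $B$ with index $t$ is thus $t\delta/(t+\delta)$-dominant, with norm at most $2t$. This gives the dominance and the norm bound.

Put $E_t=I-R_t$ and $Q_t=tE_t=R_tQ$, so that $B=\sum_t\operatorname{Re}Q_t$. Define
$$a(x)^2=\sum_tt\|E_tx\|_2^2,\qquad a_*(x)^2=\sum_tt\|E_t^\dagger x\|_2^2.$$
Writing $x=(Q+tI)v$, we find
$$\operatorname{Re}(x^\dagger Q_tx)=t\|Qv\|_2^2+t^2\operatorname{Re}(v^\dagger Qv)\ge t\|E_tx\|_2^2.$$
The same argument applies to $Q^\dagger$. Hence $a(x)\le\|x\|_B$ and $a_*(x)\le\|x\|_B$.

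Let $\bar t\ge4$ be the largest element of $\mathcal T$. The following are identities between rational functions of $Q$:
$$Q_\delta=\delta E_\delta(I+\delta Q^{-1})E_\delta,\qquad Q_{2t}-Q_t=tE_tE_{2t},\qquad Q-Q_{\bar t}=E_{\bar t}(Q+\bar tI)E_{\bar t}.$$
Here $\|I+\delta Q^{-1}\|_2\le2$ and $\|Q+\bar tI\|_2\le2\bar t$. Telescoping and the Cauchy–Schwarz inequality give
$$|y^\dagger Wx|\le5\,a_*(y)\,a(x)\qquad\text{for }W=Q\text{ and for every }W=Q_t.\tag{20}$$
The case $W=Q$ is the upper bound on the singular values.

Taking $W=Q_t$ and $y=x$ in (20), and summing over $t$, gives $\|x\|_B^2\le5k\,a_*(x)\|x\|_B$. Thus $\|x\|_B\le5k\,a_*(x)$ for every $x$.

Given $x$, choose $y=\sum_tR_t^\dagger x$. Each $R_t^\dagger$ is a Euclidean contraction that commutes with every $E_s^\dagger$. Therefore
$$\|y\|_B\le5k\,a_*(y)\le5k^2a_*(x)\le5k^2\|x\|_B.$$
On the other hand,
$$\operatorname{Re}(y^\dagger Qx)=\sum_t\operatorname{Re}(x^\dagger Q_tx)=\|x\|_B^2.$$
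It follows that $\|B^{-1/2}Qx\|_2\ge\|x\|_B/(5k^2)$, which is the lower bound. ∎
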